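# Minimax Regret for Stochastic and Adversarial Online Convex Optimization with Fewer Samples than Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) apply optimistic online mirror descent to learning with limited resources in the Stochastically Extended Adversarial (SEA) model. Their learner draws at least one sample per round, and the sample budget affects only the variance term of its regret. We show that this guarantee is optimal, and we determine the minimax regret when there are fewer samples than rounds. Suppose there is one sample per $k\ge1$ rounds, the dimension is $d$, the cumulative variance is $S$, and the cumulative variation is $V\ge 1/k$. Below the worst-case rate $\sqrt{kT}$, the minimax regret for convex and smooth expected losses has order

$$\sqrt{kS}+\sqrt{kV}+\min\{k^{3/2}V^{1/2},\ d^{1/4}k^{5/4}V^{1/4}\}$$

against an oblivious nature, and

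$$\sqrt{kS}+k\sqrt{V}+\min\{k^{3/2}V^{1/2},\ d^{1/6}k^{4/3}V^{1/3}\}$$

against an adaptive nature that sees past sampling times. The upper and lower bounds match up to absolute constants. One algorithm attains both rates without knowing $S$, $V$, or the type of nature.

## 1 Introduction

Regret bounds for online convex optimization (OCO) improve when the losses have little noise and change slowly. The algorithms behind these bounds predict each gradient from the preceding one, so they need feedback in every round. A learner that can process only part of its data stream must use older gradients. This paper determines how much of the improvement survives.

### 1.1 The SEA Model with Limited Resources

We use the SEA model of Sachs et al. (2022) with a budget of $N$ samples. Each round $t\in[T]$ has three steps.

1. The learner chooses $x_t$ in a convex domain $\mathcal X\subset\mathbb R^d$.
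2. The nature chooses a hidden distribution $\mathfrak D_t$ over losses, with expected function $F_t$.
3. The learner chooses an integer $B_t\ge0$ and observes $B_t$ independent functions drawn from $\mathfrak D_t$.

The learner may randomize, receives no other feedback, and must satisfy $\sum_tB_t\le N$ on every run. We write $k=T/N$. The expected regret against a fixed $u\in\mathcal X$ is

$$\mathbb E[\mathrm{Reg}_T(u)]=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big).$$

An *oblivious* nature fixes all distributions in advance. An *adaptive* nature may choose $\mathfrak D_t$ using $x_1,\dots,x_t$, the counts $B_1,\dots,B_{t-1}$, and the earlier samples.

All norms are Euclidean. With $\nabla F_0=0$, set

$$\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_{f\sim\mathfrak D_t}\|\nabla f(x)-\nabla F_t(x)\|^2,\qquad \delta_t=\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|.$$

The cumulative stochastic variance and the cumulative adversarial variation are constrained by

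$$\sigma_{1:T}^2=\mathbb E\sum_t\sigma_t^2\le S,\qquad \Sigma_{1:T}^2=\mathbb E\sum_t\delta_t^2\le V.\tag{1}$$

### 1.2 Existing Results

For convex and smooth expected functions and $B_t=1$, Chen et al. (2023, Theorem 1) prove regret $O(1+\sqrt S+\sqrt V)$ for optimistic online mirror descent (OMD). Their Section 5.6 considers limited resources with $B_t\ge1$, and their Corollary 3 gives the bound $O(\sqrt{\sum_t1/B_t}+\sqrt V)$. For $N\ge T$ and equal batches, their argument yields

$$O\big(1+\sqrt{kS}+\sqrt V\big).\tag{2}$$

In (2), the variation term is independent of the budget, the dimension, and the type of nature.

Their result does not cover $N<T$. The direct extension runs optimistic OMD on a random subset of the rounds. Its predictions are then about $k$ rounds old, and the analysis gives the variation term $k^{3/2}\sqrt V$. To our knowledge, no earlier work determines whether this term can be improved.

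### 1.3 Our Contributions

- **Lower bounds.** All three independence properties of (2) fail when $k$ is large (Theorem 1). The bounds hold for linear losses and for every adaptive allocation of the samples.
- **A matching algorithm.** The minimax regret is characterized up to absolute constants (Theorem 2). The algorithm alternates long periods at a stable point with short periods at an aggressive point. It avoids logarithmic factors through a regularizer built from inscribed ellipsoids.
- **Dependence on geometry.** Cubes are worst-case domains, whereas the Euclidean ball has the one-dimensional rates in every dimension (Theorem 3).

**Table 1.** The optimal variation term, before truncation at $\sqrt{kT}$. The analysis of subsampled optimistic OMD gives $k^{3/2}\sqrt V$ in every cell.

| Nature | $1/k\le V\le d/k$ | Intermediate $V$ | Large $V$ |
|---|---|---|---|
| Oblivious | $k^{3/2}\sqrt V$ | $d^{1/4}k^{5/4}V^{1/4}$ | $\sqrt{kV}$, for $V\ge dk^3$ |
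| Adaptive | $k^{3/2}\sqrt V$ | $d^{1/6}k^{4/3}V^{1/3}$ | $k\sqrt V$, for $V\ge dk^2$ |

**Organization.** Section 2 discusses related work. Section 3 states and proves the main results. Section 4 treats the ball, Section 5 gives implications, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Related Work

### 2.1 Gradient Variation and the SEA Model

Gradient-variation bounds are due to Chiang et al. (2012), and Rakhlin and Sridharan (2013) developed the general optimistic framework. Recent results for the SEA model cover parameter-free learning (Wang et al., 2025), unconstrained dynamic regret (Zhao et al., 2026), and interval regret (Xie et al., 2026). These works receive feedback in every round.

### 2.2 Limited Feedback

In label-efficient prediction with a fixed number of experts, the worst-case regret is $\Theta(\sqrt{kT})$ (Cesa-Bianchi et al., 2005). The closest result to ours is by Mitra and Gopalan (2019). For $K$ experts and an oblivious adversary, they give the rate $\sqrt{kQ\log K}$, where $Q$ is the total squared deviation of the losses from their average. A single change in the losses can make $Q$ of order $T$ while $V=O(1)$.

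Outdated gradient predictions also arise under two-point bandit feedback (Chiang et al., 2013; Yu et al., 2026). For multi-armed bandits, Bubeck et al. (2019) improve path-length bounds by biasing play toward the most recently observed arm.

### 2.3 Foresight and Small Losses

Russo et al. (2024) show that playing the best action in a small fraction of rounds can cancel the stability term of Hedge. We use this cancellation principle, with a recent noisy gradient in place of their oracle. Our update is an extragradient method (Korpelevich, 1976) with a long extrapolation step, as in Hsieh et al. (2020).

Such cancellations are related to small-loss bounds. Abernethy et al. (2019) obtain a small-loss bound with dimension factor $(d\log T)^{1/4}$, and Mayo (2026) and Sakaue (2026) study minimax small-loss rates. Our analysis needs a one-step inequality that also charges for the length of the extrapolation, which we prove directly. The regularizer draws on barriers related to John ellipsoids (Lee and Sidford, 2014) and on potentials that enlarge a body at many scales (Liu et al., 2021).

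## 3 Minimax Regret with Limited Resources

We list the assumptions, state the lower bound, and present the algorithm with its guarantee. The proofs follow in Section 3.4.

### 3.1 Assumptions

**Assumption 1 (bounded gradients).** Every sampled $f$ is differentiable, $\|\nabla f\|\le1$ on $\mathcal X$, and $\mathbb E_{f\sim\mathfrak D_t}\nabla f=\nabla F_t$.

**Assumption 2 (bounded domain).** The set $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $1$.

**Assumption 3 (convex and smooth expected functions).** Each $F_t$ is convex and has an $L$-Lipschitz gradient on $\mathcal X$.

Individual losses need not be convex. For gradient bound $G$ and diameter $D$, replace $(S,V,L)$ by $(S/G^2,V/G^2,LD/G)$ and multiply the regret by $GD$.

Set $\theta=2$ for an oblivious nature and $\theta=1$ for an adaptive one. For $\Gamma\ge1$ and $k\ge1$, define the nonincreasing function

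$$\rho(\lambda)=\max\big\{1/k,\ \min\{1,\Gamma/\lambda\}\big\}.\tag{3}$$

For $V>0$, let $\lambda^\star$ be the unique positive solution of

$$\lambda^2=kV\rho(\lambda)^\theta,\tag{4}$$

and put $R_\theta(\Gamma)=k\lambda^\star$. Solving (4) gives

$$R_2(\Gamma)=\max\Big\{\sqrt{kV},\ \min\big\{\sqrt{k^3V},\,(\Gamma^2k^5V)^{1/4}\big\}\Big\},$$

$$R_1(\Gamma)=\max\Big\{k\sqrt{V},\ \min\big\{\sqrt{k^3V},\,(\Gamma k^4V)^{1/3}\big\}\Big\}.$$

### 3.2 Lower Bound

**Theorem 1.** *Let $1\le N\le T$, $d\ge1$, $S\ge0$, $V\ge1/k$ and $\theta\in\{1,2\}$. There is a cube $\mathcal X\subset\mathbb R^d$, of dimension at most $d$ and satisfying Assumption 2, with the following property. For every learner, there are a comparator $u$ and a nature of type $\theta$, with linear losses satisfying Assumption 1 and (1), such that*

$$\mathbb E[\mathrm{Reg}_T(u)]\ge c\min\big\{\sqrt{kT},\ \sqrt{kS}+R_\theta(\sqrt d)\big\}.$$

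*Here $c>0$ is an absolute constant.*

**Remark 1.** The proof hides the best decision in rare pulses of loss. Pulses that rise and fall slowly use little variation. However, a learner that finds such a pulse earns negative regret while it lasts. On an $m$-dimensional cube, this gain is divided by $\sqrt m$ because each pulse affects one coordinate. Equation (4) balances the two effects.

### 3.3 Algorithm

The algorithm uses the following regularizer. Its curvature along a segment controls how far an extension of that segment can leave the domain.

**Lemma 1 (regularizer).** *Under Assumption 2, there is a continuous convex $\Psi:\mathcal X\to[0,4\sqrt d]$ such that, whenever $y\pm v\in\mathcal X$ and $\kappa>0$,*

$$\Psi(y+v)+\Psi(y-v)-2\Psi(y)\ge\frac2{\kappa^2}\operatorname{dist}(y+\kappa v,\mathcal X).\tag{5}$$

Let $\Pi$ denote projection onto $\mathcal X$, and set

$$p=\frac1{4k},\qquad\Gamma=\max\{\sqrt d,L\},\qquad\lambda_j=2^j\max\{1,L\}.$$

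The operation $\mathrm{Hold}(x,\pi)$ plays $x$ repeatedly and, in each round, draws one sample with probability $\pi$. At the first sample $f_t$, it stops and returns $\nabla f_t(x)$. We write $\pi_t$ for the sampling probability in round $t$.

**Algorithm 1.** For phases $j=0,1,\dots$, put $\lambda=\lambda_j$, $\rho=\rho(\lambda)$ and $q=p/\rho$. Start the appropriate routine afresh.

- **Routine A, if $\lambda<\Gamma$ (subsampled optimistic OMD).** Set $\eta=1/(4\lambda)$ and $y_1=z_1=0$. For $n=1,2,\dots$, compute
$$g_n=\mathrm{Hold}(z_n,p),\qquad y_{n+1}=\Pi(y_n-\eta g_n),\qquad z_{n+1}=\Pi(y_{n+1}-\eta g_n).$$

- **Routine B, if $\lambda\ge\Gamma$ (rests and bursts).** Set $\gamma=1/(5\rho\lambda)$ and $\psi=23\lambda\|\cdot\|^2+5\Psi/\rho$. For cycles $n=1,2,\dots$:
  1. Compute $y_n=\arg\min_{y\in\mathcal X}\{\psi(y)+\sum_{i<n}\langle g_i+\rho h_i,y\rangle\}$.
  2. *Rest:* obtain $g_n=\mathrm{Hold}(y_n,p)$.
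  3. *Burst:* set $z_n=\Pi(y_n-\gamma g_n)$ and obtain $h_n=\mathrm{Hold}(z_n,q)$.

After each sample, compute the empirical regret

$$\widehat R=\max_{u\in\mathcal X}\sum_t\frac p{\pi_t}\langle\nabla f_t(x_t),x_t-u\rangle,$$

where the sum is over the sampled rounds of the current phase. If $\widehat R>46\lambda$, the phase is *completed* and the next one begins. Once $N$ samples have been drawn in total, play $0$ and stop sampling.

**Theorem 2.** *Let $1\le N\le T$. Under Assumptions 1–3 and (1), against a nature of type $\theta$, Algorithm 1 satisfies, for every $u\in\mathcal X$,*

$$\mathbb E[\mathrm{Reg}_T(u)]\le C\Big(k(1+L)+\min\big\{\sqrt{kT},\ \sqrt{kS}+R_\theta(\Gamma)\big\}\Big),$$

*where $C$ is an absolute constant.*

If $V\ge1/k$, then $R_\theta\ge k$, and always $\sqrt{kT}\ge k$. The two theorems therefore match.

**Corollary 1.** *For $L\le1$, $V\ge1/k$ and $1\le N\le T$, the minimax regret on a worst-case domain in $\mathbb R^d$ is*

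$$\Theta\Big(\min\big\{\sqrt{kT},\ \sqrt{kS}+R_\theta(\sqrt d)\big\}\Big).$$

**Remark 2.** The same holds for every fixed $L$, with constants depending only on $L$. The algorithm evaluates one gradient per sample, at the played point, whereas the lower bound permits full access to each sampled function. We make no claim about computational efficiency.

### 3.4 Analysis

#### 3.4.1 Proof of Theorem 1

Two standard constructions handle the variance term and small $k$.

**Lemma 2.** *Let $\mathcal X=[-\frac12,\frac12]$, $N\ge1$ and $V\ge1/T$. Against any learner, oblivious natures with linear losses satisfying Assumption 1 and (1) can force each of the regrets*

$$\tfrac1{32}\sqrt{k\min\{S,T\}}\qquad\text{and}\qquad\tfrac16\sqrt{\min\{V,T\}}.$$

Since $R_\theta\le\sqrt{k^3V}$, this proves the theorem for $k<8$. For $k\ge8$, it remains to force regret $\Omega(k\lambda)$, where

$$\lambda=\min\{\lambda^\star,\sqrt N\}\ge1$$

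and (3) is taken with $\Gamma=\sqrt d$. We then use whichever construction gives the larger bound.

**The construction.** Set

$$m=\min\{d,\lfloor\lambda^2\rfloor\},\qquad a=\frac1{2\sqrt m},\qquad\varepsilon=\frac{\sqrt m}{32\lambda},\qquad w=\max\Big\{1,\Big\lfloor2^{-13}\frac{k\sqrt m}\lambda\Big\rfloor\Big\}.$$

The domain is $[-a,a]^m\times\{0\}^{d-m}$. Put $b=2w$ in the oblivious case and $b=\lfloor k/4\rfloor$ in the adaptive case. In both cases $2w\le b\le k/4$.

Divide time into $K=\lfloor T/b\rfloor$ slots of length $b$, with zero loss in any remaining rounds. Let $n=\lfloor\lambda^2k/b\rfloor$. Then

$$K\ge\max\{4N,\,T/(2b)\},\qquad 1\le n\le K,\qquad\tfrac12\lambda^2k\le nb\le\lambda^2k.\tag{6}$$

Draw $\omega$ uniformly from $\{\pm1\}^m$, and let $u=a\omega$. Mark each slot independently with probability $n/K$. The first $n$ marked slots, or all marked slots if there are fewer, are *active*. Given $\omega$, each slot also receives an independent label $(i,s)\in[m]\times\{\pm1\}$ with probability $(1+\varepsilon s\omega_i)/(2m)$.

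Inactive slots have zero loss. In an active slot with label $(i,s)$, the distribution $\mathfrak D_t$ is the point mass at

$$f_t(x)=-\beta\alpha_t\,s\,x_i,\qquad\beta=2^{-15}.$$

In the $j$-th round of the slot, the amplitude is $\alpha_t=\min\{j,w,b-j\}/w$. The adaptive nature makes one change. Starting in the round after the first sample in the slot, it lowers the amplitude by $1/w$ per round until it reaches zero.

In both cases, an active slot has the following properties.

- If it is never sampled, its amplitudes sum to $b-w\ge b/2$.
- The amplitudes after its first sampled round sum to at most $w$, and to zero if $w=1$.
- The amplitude starts from zero and returns to zero in at most $2w$ steps of size $1/w$.

**Bounding the variation.** The variance is zero, and on every run

$$\sum_t\delta_t^2\le\frac{2n\beta^2}w\le\frac{2\beta^2\lambda^2k}{bw}.$$

Since $m\ge\min\{d,\lambda^2\}/2$, we have $w\ge2^{-15}k\rho(\lambda)$. Using $b=2w$ or $b\ge k/8$ gives $bw\ge2^{-29}k^2\rho(\lambda)^\theta$. The variation is therefore at most $\lambda^2/(k\rho(\lambda)^\theta)$. This is at most $V$ because $\lambda\le\lambda^\star$.

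**Bounding the information.** Call an active slot a *hit* if it is sampled, and let $H$ be the number of hits. Whether the learner takes a first sample in a slot is independent of that slot's mark. By (6), for every $\omega$,

$$\mathbb E_\omega H\le Nn/K\le\min\{n/4,\ 2\lambda^2\}.\tag{7}$$

Consider the transcript consisting of the learner's random seed, all marks, and the labels of the hits. It determines all of the learner's actions. Flipping $\omega_i$ changes the law of one label by Kullback–Leibler divergence

$$\frac\varepsilon m\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3\varepsilon^2}m.$$

Whether a slot is a hit is determined by the seed, the marks, and the labels of earlier hits. The chain rule and (7) thus bound the divergence between the two transcript laws by $6\varepsilon^2\lambda^2/m=6/1024$. By Pinsker's inequality, their total variation distance is at most $1/16$.

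**Bounding the regret.** Let $\mathcal U$ be the set of rounds in active slots for which no earlier round of the same slot was sampled. Define

$$W=\sum_{t\in\mathcal U}\alpha_t,\qquad Z_i=\sum_{t\in\mathcal U}\alpha_tx_{t,i}.$$

The number of marked slots has mean $n$ and variance at most $n$. Hence the expected number of active slots is at least $n-\sqrt n/2\ge n/2$. With (7), this gives $\mathbb EW\ge nb/8$.

Each $Z_i$ is a function of the transcript and satisfies $|Z_i|\le anb$. Pairing sign vectors that differ in coordinate $i$ gives $\mathbb E[\omega_iZ_i]\le anb/16$.

Conditionally on $\omega$, on $x_t$, and on $t\in\mathcal U$, the current label still has its original law. The expected regret over $\mathcal U$ is therefore

$$\frac{\beta\varepsilon}m\sum_{i=1}^m\mathbb E[aW-\omega_iZ_i]\ge\frac{\beta\varepsilon a\,nb}{16}\ge2^{-11}\beta k\lambda.$$

The other rounds contribute zero if $w=1$. If $w>1$, their expected contribution is at least

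$$-2a\beta w\,\mathbb EH\ge-\frac{2\beta w\lambda^2}{\sqrt m}\ge-2^{-12}\beta k\lambda.$$

The total is at least $2^{-27}k\lambda$. Some fixed choice of $\omega$, marks and labels attains this value, and every such choice satisfies (1). This proves the theorem. ∎

#### 3.4.2 Proof of Theorem 2

Fix a phase with parameters $\lambda,\rho,q$. We bound the probability that it is completed, and then sum over phases.

Let $I_t=1$ if round $t$ belongs to this phase and is either a burst round of Routine B or a round of Routine A after its first sample. Otherwise let $I_t=0$. When $I_t=1$, the sampling probability is $q$, and we set

$$e_t=\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_s(x)\|,$$

where $s<t$ is the last sampled round. When $I_t=0$, set $e_t=0$. In sampled rounds, write $\nu_t=\nabla f_t(x_t)-\nabla F_t(x_t)$. For $I_t=1$, smoothness gives

$$\|\nabla F_t(x_t)-\nabla f_s(x_s)\|\le L\|x_t-x_s\|+e_t+\|\nu_s\|.\tag{8}$$

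Define the error of the phase by

$$\mathcal E=\sum_{t\text{ sampled in the phase}}\Big(2e_t^2+3(p/\pi_t)^2\|\nu_t\|^2\Big).$$

**Lemma 3 (prediction error).** $\mathbb E[\mathcal E]\le\min\{20N,\ S/k+32kV\rho^\theta\}$.

**Routine A.** For arbitrary vectors $g_n$, with $g_0=0$, the standard inequality for optimistic OMD (Chen et al., 2023, Lemma 1, summed with a constant step size) states that

$$\sum_{n}\langle g_n,z_n-u\rangle\le\frac1{2\eta}+\eta\sum_n\|g_n-g_{n-1}\|^2-\frac1{4\eta}\sum_{n\ge2}\|z_n-z_{n-1}\|^2.$$

If $g_{n-1}$ and $g_n$ are sampled in rounds $s<t$, then (8) gives

$$\|g_n-g_{n-1}\|^2\le2L^2\|z_n-z_{n-1}\|^2+6\big(e_t^2+\|\nu_s\|^2+\|\nu_t\|^2\big).$$

Since $L\le\lambda$, the negative sum absorbs the movement terms. Throughout the phase, we obtain

$$\widehat R\le3\lambda+\mathcal E/\lambda.\tag{9}$$

**Routine B.** Here $\rho\lambda\ge\Gamma$. Consequently $L\le\rho\lambda$ and $0\le\psi\le43\lambda$. For a function $\chi$, write

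$$\Delta_\chi(y,y')=\chi(y)+\chi(y')-2\chi\big((y+y')/2\big).$$

The next lemma shows that a burst can pay for the instability of an entire cycle.

**Lemma 4 (one-step cancellation).** *Let $0<\rho\le1$, $\gamma=1/(5\rho\lambda)$ and $\chi=20\lambda\|\cdot\|^2+5\Psi/\rho$. For $y,y'\in\mathcal X$ and $\|g\|\le1$, put $r=\rho\,(y-\Pi(y-\gamma g))$. Then*

$$(1+\rho)\langle g,y-y'\rangle-\Delta_\chi(y,y')\le\langle g,r\rangle-\tfrac52\lambda\|r\|^2.$$

Let $\ell_n=g_n+\rho h_n$ and $\Phi_n=\psi+\sum_{i<n}\langle\ell_i,\cdot\rangle$. Since $y_n$ minimizes $\Phi_n$, comparison with the midpoint gives

$$\Phi_n(y_{n+1})-\Phi_n(y_n)\ge\Delta_\psi(y_n,y_{n+1}).$$

Telescoping the minimum values of $\Phi_n$ yields

$$\sum_n\langle\ell_n,y_n-u\rangle\le43\lambda+\sum_n\Big(\langle\ell_n,y_n-y_{n+1}\rangle-\Delta_\psi(y_n,y_{n+1})\Big).\tag{10}$$

Put $r_n=\rho(y_n-z_n)$. Split $\ell_n=(1+\rho)g_n+\rho(h_n-g_n)$ and $\psi=\chi+3\lambda\|\cdot\|^2$. By Lemma 4 and Young's inequality, the $n$-th summand on the right of (10) is at most

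$$\langle g_n,r_n\rangle-\tfrac52\lambda\|r_n\|^2+\frac{\rho^2}{6\lambda}\|h_n-g_n\|^2.$$

The empirical regret of cycle $n$ against $u$ equals $\langle\ell_n,y_n-u\rangle-\langle h_n,r_n\rangle$. An unfinished cycle adds at most $1\le\lambda$. Thus $\widehat R\le44\lambda+\sum_n\zeta_n$, where the sum is over finished cycles and

$$\zeta_n=\langle g_n-h_n,r_n\rangle-\tfrac52\lambda\|r_n\|^2+\frac{\rho^2}{6\lambda}\|h_n-g_n\|^2.$$

Let $s<t$ be the two sampled rounds of cycle $n$, and put $\xi=e_t+\|\nu_s\|$. By (8) and $L\le\rho\lambda$,

$$\|g_n-(h_n-\nu_t)\|\le\lambda\|r_n\|+\xi.$$

It follows that

$$\langle g_n-h_n,r_n\rangle\le-\langle\nu_t,r_n\rangle+\tfrac32\lambda\|r_n\|^2+\frac{\xi^2}{2\lambda},$$

$$\frac{\rho^2}{6\lambda}\|h_n-g_n\|^2\le\tfrac12\lambda\|r_n\|^2+\frac{\xi^2+\rho^2\|\nu_t\|^2}{2\lambda}.$$

Let $M$ be the running sum of $-\langle\nu_t,r_n\rangle-\frac\lambda2\|r_n\|^2$ over finished cycles. Adding the last two inequalities and summing over cycles gives

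$$\widehat R\le44\lambda+M+\mathcal E/\lambda.\tag{11}$$

The vector $r_n$ is determined before $f_t$ is drawn, and $|\langle h_n,r_n\rangle|\le\|r_n\|$. By Hoeffding's lemma, $e^{\lambda M}$ is a supermartingale. Ville's inequality gives $\Pr(\sup M\ge\lambda)\le e^{-\lambda^2}\le\lambda^{-2}$.

For either routine, (9), (11) and Markov's inequality now imply

$$\Pr(\text{the phase is completed})\le\frac{1+\mathbb E[\mathcal E]}{\lambda^2}.\tag{12}$$

**Exhausting the budget.** Generate the sampling decisions outside bursts from independent Bernoulli$(p)$ coins $c_1,\dots,c_T$. Each burst sample follows its own rest sample. The budget therefore cannot be exhausted before the first time $\tau$ at which $\sum_{t\le\tau}c_t\ge N/2$. Set $\tau=T$ if there is no such time.

The sum $Z=\sum_{t\le T}c_t$ has mean $N/4$ and variance at most $N/4$. Since $\tau$ is a stopping time,

$$p\,\mathbb E[T-\tau]=\mathbb E\sum_{t>\tau}c_t\le\mathbb E(Z-N/2)_+\le\frac{\mathbb E(Z-N/4)^2}N\le\frac14.$$

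Each round has regret at most $1$, so the rounds after exhaustion cost at most $k$ in expectation.

**Summing over phases.** Before exhaustion, $B_t\nabla f_t(x_t)/\pi_t$ has conditional mean $\nabla F_t(x_t)$. One sample raises $\widehat R$ by at most $1$, so phase $j$ ends with $\widehat R\le47\lambda_j$. By convexity of $F_t$,

$$\mathbb E[\mathrm{Reg}_T(u)]\le k+\frac{47}p\Big(\lambda_0+2\sum_{j\ge0}\lambda_j\Pr(\text{phase }j\text{ is completed})\Big).$$

Set $\Lambda=\lambda_0+\min\{\sqrt N,\sqrt{S/k}+\lambda^\star\}$. If $\lambda_j\ge\Lambda$, then Lemma 3, equation (4) and the monotonicity of $\rho$ give $1+\mathbb E[\mathcal E]\le34\Lambda^2$. By (12), the sum over $j$ is at most

$$\sum_{\lambda_j<\Lambda}\lambda_j+34\Lambda^2\sum_{\lambda_j\ge\Lambda}\lambda_j^{-1}\le70\Lambda.$$

The regret is thus $O(k\Lambda)$, which is the stated bound. ∎

## 4 Extension: The Euclidean Ball

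With one sample in every round, balls and cubes of the same diameter have the same minimax rate. With fewer samples, the ball is easier.

**Theorem 3.** *Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le\frac12\}$. Under the conditions of Corollary 1, the minimax regret is*

$$\Theta\Big(\min\big\{\sqrt{kT},\ \sqrt{kS}+R_\theta(1)\big\}\Big),$$

*with constants independent of $d$.*

**Proof.** For the lower bound, place the one-dimensional instances of Theorem 1 in the first coordinate. The proof of Theorem 2 uses the dimension only through $\Psi\le4\Gamma$. It therefore suffices to construct a regularizer satisfying (5) with values in $[0,4]$.

On the unit ball, define

$$\varphi_s(y)=-\log\Big(1-\frac{\|y\|^2}{(1+s)^2}\Big),\qquad\Psi_1(y)=\|y\|^2+\frac83\int_0^1\varphi_s(y)\,ds.$$

Since $0\le\varphi_s\le\log(2/s)$, the function $\Psi_1$ is continuous and convex, with values in $[0,8]$.

Suppose $y\pm v$ lie in the unit ball. Put $c=(1+s)^2-\|y\|^2\ge\|v\|^2$, and set $A=2\kappa\langle y,v\rangle/c$ and $B=\kappa^2\|v\|^2/c$. Using $-\log x\ge1-x$,

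$$\Delta_{\varphi_s}(y+v,y-v)=-\log\frac{(c-\|v\|^2)^2-4\langle y,v\rangle^2}{c^2}\ge\frac{A^2+B}{\kappa^2}.$$

Let $\delta$ be the distance from $y+\kappa v$ to the unit ball. For $s<\delta$, we have $A+B>1$, so $A^2+B\ge A+B-\frac14>\frac34$. Integration proves (5) when $\delta\le1$. When $\delta>1$, the quadratic term contributes $2\|v\|^2\ge2\delta^2/\kappa^2\ge2\delta/\kappa^2$. Rescaling to $\Psi(y)=\frac12\Psi_1(2y)$ completes the proof. ∎

## 5 Implications

Throughout this section, $L\le1$.

### 5.1 At Least One Sample per Round

Let $N\ge T$, $S\le T$ and $1\le V\le T$. Lemma 2 gives the lower bound $\Omega(\sqrt{kS}+\sqrt V)$, which matches (2). The mini-batch method of Chen et al. (2023) is therefore optimal in this range, even among learners that choose their batch sizes adaptively.

### 5.2 Fully Adversarial Data

Let $S=0$ and $V=1$. By Corollary 1, the number of samples necessary and sufficient for regret $O(\sqrt T)$ has order

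- $T^{3/5}$ in fixed dimension, against an oblivious nature;
- $T^{5/8}$ in fixed dimension, against an adaptive nature;
- $T^{2/3}$ in unrestricted dimension, against either nature.

### 5.3 Slow Distribution Shift

Let $S=\sigma^2T$ and $V=v^2T$, where $\sigma\le1$ and $0<v\le1/k$. Fix $\sigma$, $v$ and $k$, and let $T$ grow. In fixed dimension, the minimax regret has order $(\sigma+v)\sqrt{kT}$ against an oblivious nature and $(\sigma+\sqrt k\,v)\sqrt{kT}$ against an adaptive one. In unrestricted dimension, it has order $(\sigma+kv)\sqrt{kT}$. Thus, in fixed dimension, oblivious drift costs no more than noise of the same size per round, although it accumulates between samples.

## 6 Conclusion and Future Work

We characterized the minimax static regret of the SEA model under a sample budget, for convex expected losses with bounded smoothness. The guarantee of Chen et al. (2023) is optimal with at least one sample per round. With fewer samples, the cost of variation depends on the budget, the geometry of the domain, and the adaptivity of the nature.

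We have not determined the optimal dependence on large $L$. Our adaptive lower bound uses the past sampling times, and the rate against a nature that sees only the decisions remains open. Dynamic regret under a sample budget is another natural question.

## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Lemma 1

Let $\mathbb B$ be the unit ball, $s_0=d^{-1/2}$, and $\mathcal X_s=\mathcal X+s\mathbb B$. For $0<s\le s_0$, define

$$\varphi_s(y)=\min\Big\{\frac{\|y\|^2+\operatorname{tr}Q}{s_0^2}-d-\log\det\frac Q{s_0^2}\ :\ Q\succ0,\ \ y+Q^{1/2}\mathbb B\subseteq\mathcal X_s\Big\},$$

$$\Psi(y)=\frac{\|y\|^2}{s_0}+\int_0^{s_0}\varphi_s(y)\,ds.$$

**Regularity and range.** The minimum is attained, because feasible matrices are bounded and the objective diverges as $Q$ becomes singular. The program is jointly convex in $(y,Q^{1/2})$. Hence $\varphi_s$ is convex and finite on the interior of $\mathcal X_s$, and so is continuous on $\mathcal X$. It is also monotone in $s$.

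The inequality $x-1-\log x\ge0$ and the feasible choice $Q=s^2I$ give

$$0\le\varphi_s(y)\le s_0^{-2}+2d\log(s_0/s)\qquad(y\in\mathcal X).$$

By dominated convergence, $\Psi$ is continuous. It is convex and satisfies $0\le\Psi\le2/s_0+2ds_0=4\sqrt d$.

**Curvature.** Let $Q_+$ and $Q_-$ be optimal at $y+v$ and $y-v$. Write $Q_+=PP^\top$ and $Q_-=PJP^\top$ with $J$ positive diagonal. Their geometric mean $Q_0=PJ^{1/2}P^\top$ satisfies

$$Q_0\preceq\frac{Q_++Q_-}2,\qquad(\det Q_0)^2=\det Q_+\det Q_-,\qquad g^\top Q_0g\le\sqrt{g^\top Q_+g}\,\sqrt{g^\top Q_-g}$$

for every $g$. The last inequality is Cauchy–Schwarz.

Put $l(g)=\max_{x\in\mathcal X_s}\langle g,x-y\rangle\ge0$. Feasibility of $Q_\pm$ means that $\sqrt{g^\top Q_\pm g}\le l(g)\mp\langle g,v\rangle$ for all $g$. Therefore

$$g^\top Q_0g\le l(g)^2-\langle g,v\rangle^2.$$

This shows that $Q=Q_0+vv^\top$ is feasible at $y$.

The extra trace $\|v\|^2$ is offset by the identity $\|y\|^2+\|v\|^2=\frac12(\|y+v\|^2+\|y-v\|^2)$. Moreover, $\det Q_0=(1-v^\top Q^{-1}v)\det Q$. Using $Q$ in the definition of $\varphi_s(y)$ gives

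$$\varphi_s(y+v)+\varphi_s(y-v)-2\varphi_s(y)\ge-2\log(1-v^\top Q^{-1}v)\ge2v^\top Q^{-1}v.$$

Let $\delta=\operatorname{dist}(y+\kappa v,\mathcal X)\le\kappa\|v\|$. If $s<\delta$, then $y+\kappa v$ lies outside $\mathcal X_s$, and hence outside $y+Q^{1/2}\mathbb B$. Thus $v^\top Q^{-1}v>\kappa^{-2}$.

When $\delta\le s_0$, integration over $s<\delta$ proves (5). When $\delta>s_0$, the quadratic part of $\Psi$ alone contributes $2\|v\|^2/s_0\ge2\delta/\kappa^2$. ∎

### A.2 Proof of Lemma 2

Let $\sigma=\min\{1,\sqrt{S/T}\}$ and $\varepsilon=1/(4\sqrt N)$. For $\omega\in\{\pm1\}$, let $\mathfrak D_t$ generate $f(x)=-\sigma sx$, where $s\in\{\pm1\}$ has mean $\varepsilon\omega t/T$. Then $\sigma_{1:T}^2\le S$ and $\Sigma_{1:T}^2\le1/T\le V$.

Each sample contributes at most $3\varepsilon^2$ to the divergence between the two transcript laws. Their total variation distance is therefore at most $1/2$. For uniform $\omega$, this gives $\mathbb E[\omega x_t]\le1/4$. Against $u=\omega/2$, the expected regret is

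$$\sigma\varepsilon\sum_{t=1}^T\frac tT\Big(\frac12-\mathbb E[\omega x_t]\Big)\ge\frac{\sigma\varepsilon T}8=\frac1{32}\sqrt{k\min\{S,T\}}.$$

One of the two values of $\omega$ attains this bound.

For the second bound, draw independent uniform signs $s_t$ in advance. Let $\mathfrak D_t$ be the point mass at $f_t(x)=\beta s_tx$, where $\beta=\frac12\min\{1,\sqrt{V/T}\}$. The variation is at most $4\beta^2T\le V$. Averaged over the signs, the learner's loss is zero, so its regret against the best fixed point is

$$\frac\beta2\,\mathbb E\Big|\sum_ts_t\Big|\ge\frac\beta2\sqrt{T/2}\ge\frac16\sqrt{\min\{V,T\}},$$

by Khintchine's inequality. Fixing a suitable sign sequence and its best comparator completes the proof. ∎

### A.3 Proof of Lemma 3

Since $e_t\le2$, $\|\nu_t\|\le2$ and $\pi_t\ge p$, we have $\mathcal E\le20N$.

The conditional expectation of the noise term in round $t$ is at most $3(p^2/\pi_t)\sigma_t^2\le3p\sigma_t^2$. These terms sum in expectation to at most $S/k$.

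The algorithm changes state only after a sample, so the triangle inequality gives

$$e_t\le(1-B_{t-1})e_{t-1}+I_t\delta_t.$$

The value $e_{t-1}$ is determined before $B_{t-1}$ is drawn. If it is nonzero, the sampling probability in round $t-1$ is $q$. Put $A=(\mathbb E\sum_te_t^2)^{1/2}$. Minkowski's inequality yields

$$A\le\sqrt{1-q}\,A+\Big(\mathbb E\sum_tI_t\delta_t^2\Big)^{1/2}.$$

Since $1-\sqrt{1-q}\ge q/2$,

$$\mathbb E\sum_tB_te_t^2=qA^2\le\frac4q\,\mathbb E\sum_tI_t\delta_t^2=16k\rho\,\mathbb E\sum_tI_t\delta_t^2.$$

The last expectation is at most $V$, which proves the adaptive case.

For an oblivious nature, each $\delta_t$ is deterministic. In Routine B,

$$\Pr(I_t=1)\le p+(1-q)\Pr(I_{t-1}=1),$$

so $\Pr(I_t=1)\le p/q=\rho$ by induction. The same bound holds in Routine A, where $\rho=1$. Hence $\mathbb E\sum_tI_t\delta_t^2\le\rho V$, which proves the oblivious case. ∎

### A.4 Proof of Lemma 4

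The point $\Pi(y-\gamma g)$ maximizes

$$\phi(z)=\rho\langle g,y-z\rangle-\tfrac52\lambda\rho^2\|y-z\|^2$$

over $z\in\mathcal X$, and the maximum is the right side of the claimed inequality.

Put $v=(y'-y)/2$ and

$$x=y+\frac{1+\rho}\rho(y'-y)=\frac{y+y'}2+\kappa v,\qquad\kappa=1+\frac2\rho\le\frac3\rho.$$

Let $\delta=\operatorname{dist}(x,\mathcal X)$. By Lemma 1,

$$\Delta_\chi(y,y')\ge40\lambda\|v\|^2+\frac{10\delta}{\rho\kappa^2}\ge40\lambda\|v\|^2+\rho\delta.$$

Since $\|y-\Pi(x)\|\le\|y-x\|\le4\|v\|/\rho$ and $\|g\|\le1$,

$$\phi(\Pi(x))\ge(1+\rho)\langle g,y-y'\rangle-\rho\delta-40\lambda\|v\|^2.$$

Combining the last two displays proves the lemma. ∎
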